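# The Competitive Ratio of Safe Multi-Task Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization tunes a system without evaluating unsafe inputs, often with the help of cheap simulators. Its guarantees establish safety and convergence, but they do not say how much more an algorithm spends than the best safe policy. We determine this ratio for efficient algorithms. Choosing the safe experiment with the largest variance per cost matches every policy of polynomially smaller risk, once the budget is larger by a factor $\tilde O(\gamma)$. Here $\gamma$ is the maximum information gain. With unknown task correlations and an arbitrary hyperprior, the factor is $\tilde O(\gamma^2)$, which is polylogarithmic for the squared exponential kernel in fixed dimension. Unless $\mathsf{BPP}=\mathsf{PSPACE}$, no polynomial-time algorithm improves the factor $\gamma$, or the margin in risk, by any power. Specifically, for the squared exponential kernel on finite subsets of $\mathbb R^d$ with $\gamma=\tilde O(d)$, it is $\mathsf{PSPACE}$-hard to tell whether safely reaching a target takes $d^{\varepsilon}$ or $d^{1-\varepsilon}$ evaluations. With unlimited evaluations, the necessary risk is equally hard to approximate.

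## 1. Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) model to decide where an expensive function should be evaluated next. If simulators are available, a multi-task GP (Bonilla et al., 2007) lets their measurements stand in for measurements of the system (Swersky et al., 2013). If some inputs can damage the system, evaluations are confined to inputs that are safe with high probability (Sui et al., 2015; Berkenkamp et al., 2021). Lübsen et al. (2024) combined the two settings. Building on Capone et al. (2022), they derived error bounds for unknown task correlations, and they observed in simulation that simulators accelerate safe optimization. Lübsen and Eichler (2025) developed these bounds further. Neither work shows how much of the possible acceleration is attained.

This question is open even for one task. Many acquisition rules aim to make safe exploration cheaper (Turchetta et al., 2019; Bottero et al., 2022; Hübotter et al., 2024); see Stenger et al. (2026) for a review. Their guarantees concern convergence within a suitably defined reachable set. Prajapat et al. (2025a) removed the size of that set from the sample complexity, and Prajapat et al. (2025b) gave minimax lower bounds by reduction from unconstrained optimization. None of these results compares an algorithm with the best safe policy for the given prior, which may plan its route and ignore most of the domain.

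Golovin and Krause (2011, Section 13.6) pointed out the lack of such approximation guarantees in BO. Without safety constraints, guarantees are known for independent alternatives (Guha and Munagala, 2008) and for finite hypothesis classes (Chen et al., 2016). Hardness is known for general stochastic planning (Papadimitriou, 1985; Condon et al., 1997), for active search (Jiang et al., 2017), and for safety in uncertain Markov decision processes (Moldovan and Abbeel, 2012). Those constructions do not use Gaussian priors.

**Contribution.** We give matching upper and lower bounds on the competitive ratio of efficient safe BO. To our knowledge, both are the first of their kind.

Theorem 4 compares safe uncertainty sampling with arbitrary safe policies, for any number of tasks, any costs, and known or unknown correlations. It needs no Lipschitz constant and no reachability assumption. The sampling rule is classical (Schreiter et al., 2015), and the comparison is new.

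Theorem 8 and Corollary 9 form the main result. They show that, for known hyperparameters, no efficient acquisition function, lookahead scheme or pretrained policy has an essentially better guarantee, under standard complexity assumptions. The proof makes the unknown function act as a random oracle, so that exploring it safely amounts to giving an interactive proof.

## 2. Fundamentals

An *experiment* $a=(x,i)$ consists of an input $x\in\mathcal X$ and a task $i\in\{1,\dots,u\}$. It costs $c(a)\ge1$ and returns $f(a)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Task 1 is the system. The data after $t$ experiments are denoted by $\mathcal D_t$. The domain is arbitrary, provided the maxima and minima below are attained and can be selected measurably. Logarithms are natural.

### 2.1 Gaussian Processes

For a GP with mean $\mu_0$ and kernel $K$, let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance. The maximum information gain is

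$$\gamma_n=\sup_{a_1,\dots,a_n}\tfrac12\log\det\big(I+\sigma^{-2}[K(a_i,a_j)]_{i,j\le n}\big).$$

Suppose that $K(a,a)\le\kappa\sigma^2$ for all $a$. The determinant equals $\prod_t(1+\sigma^{-2}\sigma_{t-1}^2(a_t))$, and $s\le(1+\kappa)\log(1+s)$ on $[0,\kappa]$. As in Srinivas et al. (2010), every sequence of at most $n$ experiments therefore satisfies

$$\sum_t\sigma_{t-1}^2(a_t)\le2(1+\kappa)\sigma^2\gamma_n. \tag{1}$$

For the squared exponential kernel $k_{\rm SE}(x,x')=e^{-\|x-x'\|^2/2}$ on a fixed compact subset of $\mathbb R^d$, they show that $\gamma_n=O(\log^{d+1}n)$.

### 2.2 Multi-Task Gaussian Processes

The intrinsic coregionalization model has the kernel $K_\Sigma((x,i),(x',j))=\Sigma_{ij}k(x,x')$, where $\Sigma$ is a correlation matrix. Since $\Sigma\preceq uI$, the Schur product theorem shows that $K_{uI}-K_\Sigma$ is positive semidefinite. Lübsen et al. (2024) use this kind of domination to compare posterior variances. It is the only property of the model that we need.

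### 2.3 Safe Policies

Whether an experiment is *unsafe* is an event determined by $f$. In the usual case, after a shift and a change of sign, $(x,1)$ is unsafe if $f(x,1)<0$, and simulator experiments are always safe.

A *policy* chooses experiments adaptively, possibly at random, and finally recommends an input $\hat x$. It has *budget* $B$ if its total cost never exceeds $B$. It has *risk* $\rho$ if it performs an unsafe experiment with probability at most $\rho$. Probabilities include the prior.

The recommendation is judged by an arbitrary loss $\ell(\hat x,f)\in[0,1]$, for example the indicator that $\hat x$ is unsafe or not nearly optimal. We write $\mathcal L(\pi)$ for the expected loss of a policy $\pi$.

## 3. Error Bounds for Unknown Task Correlation

We work in the Bayesian setting.

**Assumption 1.** *A hyperparameter $\Sigma$ is drawn from a known hyperprior. Given $\Sigma$, the function $f$ is a GP with known mean $\mu_0$ and kernel $K_\Sigma$. There is a reference kernel $K$ with $K(a,a)\le\kappa\sigma^2$ such that $K-K_\Sigma$ is positive semidefinite for every $\Sigma$.*

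From now on, $\mu_t$, $\sigma_t$ and $\gamma_n$ refer to $K$. If $\Sigma$ is known, we take $K=K_\Sigma$ and set $\Gamma_n=0$. Otherwise we set $\Gamma_n=\gamma_n$. A pointwise error bound will suffice, so the size of the domain plays no role.

**Lemma 2.** *Let data be collected by any policy up to a stopping time $\tau\le n$. Let the experiment $a$ be a function of $\mathcal D_\tau$ and of independent randomness. Then, for every $\beta>0$,*

$$\mathbb P\big(|f(a)-\mu_\tau(a)|>\beta^{1/2}\sigma_\tau(a)\big)\le6e^{\Gamma_n-\beta/4}.$$

*Proof.* See Appendix A. ∎

Next, let $\mathcal S$ be a set of experiments determined by $\mathcal D_\tau$. Start a second policy $\pi$ from scratch, and *halt* it when it first requests an experiment outside $\mathcal S$. Its record includes this last request or, if it is never halted, its recommendation. In the *real* run, $\pi$ observes $f$ with fresh noise. In the *simulated* run, it observes $\mu_\tau$ with fresh noise. The two runs are close even on rare events, which is what safety requires.

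**Lemma 3.** *Let $\pi$ have budget $B\ge1$, let $\xi,\rho\in(0,1]$, and put*

$$\beta=4\Gamma_n+4\log(6B/\rho). \tag{2}$$

*Suppose that $\sigma_\tau^2(a)\le\lambda\sigma^2c(a)$ on $\mathcal S$, where $8\lambda\beta B\log(e/\rho)\le\xi^2$. Then every $[0,1]$-valued function $\Psi$ of $f$, $\mathcal D_\tau$ and the record satisfies*

$$\mathbb E_{\rm sim}\Psi\le e^{\xi}\,\mathbb E_{\rm real}\Psi+2\rho.$$

*Proof.* See Appendix B. ∎

## 4. Safe Multi-Task Bayesian Optimization

The algorithm uses the full posterior to decide what is safe, and the reference kernel to decide what is uncertain.

> **Algorithm 1: Safe uncertainty sampling**
>
> **Input:** budget $n\in\mathbb N$, risk $\delta\in(0,1)$.
>
> For $t=0,1,\dots$:
> 1. Set $\mathcal S_t=\{a:\mathbb P(a\text{ is unsafe}\mid\mathcal D_t)\le\delta/n\}$. Stop if $\mathcal S_t$ is empty.
> 2. Let $a_{t+1}$ maximize $\sigma_t^2(a)/c(a)$ over $\mathcal S_t$.
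> 3. Stop if $c(a_1)+\dots+c(a_{t+1})\ge n$. Otherwise perform $a_{t+1}$.
>
> **Output:** an input of minimal posterior expected loss.

For known $\Sigma$ and a threshold constraint, Step 1 is the usual confidence bound test, and on a finite domain each iteration takes polynomial time. For unknown $\Sigma$, Step 1 averages a Gaussian tail probability over the hyperposterior.

**Theorem 4.** *Under Assumption 1, Algorithm 1 has budget $n$ and risk $\delta$. Let $\pi$ be any policy with budget $B\ge1$ and risk $\rho\in(0,1]$, let $\xi\in(0,1]$, and define $\beta$ by (2). If*

$$n\ge16(1+\kappa)\,\xi^{-2}\beta\log(e/\rho)\cdot\gamma_nB, \tag{3}$$

*then*

$$\mathcal L(\text{Algorithm 1})\le e^{\xi}\mathcal L(\pi)+7n\rho/\delta. \tag{4}$$

*Proof.* The algorithm performs fewer than $n$ experiments, and each is unsafe with conditional probability at most $\delta/n$. This proves the first claim.

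Put $\lambda=2(1+\kappa)\gamma_n/n$. Let $\tau$ be the first time at which $\sigma_\tau^2(a)\le\lambda\sigma^2c(a)$ holds on all of $\mathcal S_\tau$. This time exists if the algorithm stops in Step 1. If it stops in Step 3, it has selected at most $n$ experiments of total cost at least $n$. By (1), one of them has $\sigma_{t-1}^2(a_t)\le\lambda\sigma^2c(a_t)$, so $\tau$ exists by Step 2. By (3), Lemma 3 applies with $\mathcal S=\mathcal S_\tau$.

Given $\mathcal D_\tau$, the simulated run is independent of $f$, and every experiment outside $\mathcal S_\tau$ is unsafe with probability greater than $\delta/n$. Hence

$$\frac\delta n\,\mathbb P_{\rm sim}(\text{halted})\le\mathbb P_{\rm sim}(\text{halted at an unsafe request})\le e^\xi\rho+2\rho\le5\rho.$$

The second inequality uses Lemma 3 and the risk of $\pi$.

Now consider the rule that outputs the recommendation of the simulated run, or an arbitrary input if that run is halted. Apply Lemma 3 to $\Psi=\ell\cdot\mathbf 1\{\text{not halted}\}$. The expected loss of this rule is then at most $5n\rho/\delta+e^\xi\mathcal L(\pi)+2\rho$. The rule is a randomized function of the data of Algorithm 1, so the output of Algorithm 1 is at least as good. ∎

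For known $\Sigma$, fixed $\xi$ and $\rho=n^{-2}$, the budget ratio in (3) is $O((1+\kappa)\gamma_n\log^2n)$. The smaller risk demanded of $\pi$ corresponds to adding $O(\log n)$ to its squared confidence multiplier. For the model of Lübsen et al. (2024), we take $K=K_{uI}$ and insert the bound on $\gamma_n$ from Section 2.1.

**Corollary 5.** *Fix $u$, $\sigma$, $\xi$, $\delta$ and a compact $\mathcal X\subset\mathbb R^d$. Consider the kernel $\Sigma\,k_{\rm SE}$ with any hyperprior on correlation matrices and any costs. For $B\ge2$, Algorithm 1 with a budget $n=O(B\log^{2d+3}B)$ has expected loss at most $e^\xi\mathcal L(\pi)+\tilde O(1/B)$, simultaneously for all policies $\pi$ with budget $B$ and risk $B^{-2}$.*

Thus, in this model, Algorithm 1 attains up to logarithmic factors whatever acceleration such a policy can obtain from the simulators.

## 5. Hardness Results

Algorithm 1 does not plan, and its experiments do not depend on the loss. We now show that efficient planning cannot improve its guarantee.

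A *standard instance* has one task, unit costs, unit noise variance and a finite, explicitly listed domain $\mathcal X\subset\mathbb Q^d$. Its prior is $\mathcal{GP}(0,k_{\rm SE})$, conditioned on known values at two safe inputs. An input is unsafe if $f(x)<0$. A policy *succeeds* if $f(\hat x)$ reaches a given target level, and the loss is the indicator of failure.

The reduction passes through a *key game*. It has finitely many keys, one of which is the goal. Each key carries an independent fair coin with values $\pm1$. There are two kinds of rules:

- A *plain rule* $U\to v$ is applicable if the player holds all keys in the possibly empty set $U$.
- A *coin rule* $(v',s)\to v$ is applicable if the player holds $v'$ and its coin equals $s$.

No rule has its conclusion or the goal as a premise. The player starts with no keys. In each move, the player acquires the conclusion of an applicable rule and sees its coin. Acquiring the goal wins the game.

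Deciding whether a quantified Boolean formula $\psi$ is true is $\mathsf{PSPACE}$-complete. All statements below concern sufficiently long $\psi$. The terms $o(1)$ refer to $|\psi|\to\infty$ and are uniform over strategies and policies.

**Lemma 6.** *Fix an integer $w\ge5$. From $\psi$ one can compute in polynomial time an integer $D\ge|\psi|$ and a key game with the following properties. It has between $D^w$ and $D^{w+2}$ keys, and the number of premises per rule is bounded in terms of $w$.*

*(a) If $\psi$ is true, some strategy wins within $D$ moves for every outcome of the coins.*

*(b) If $\psi$ is false, every strategy that applies at most $D^{w-2}$ plain rules wins with probability $o(1)$.*

*Proof.* See Appendix C. ∎

The obstacle in Lemma 6 is that extra keys never hurt, so the player can give many contradictory answers to one question. We bind the answers with a hash chain (Merkle, 1989) and draw the verifier's challenges from it (Fiat and Shamir, 1986). The coins supply the hash function. To keep the number of keys close to the lower bound, the chain is stored in a superimposed code (Kautz and Singleton, 1964). This step is related to the domain extension of Maurer and Tessaro (2007).

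The next lemma turns each key into a block of partial derivatives of $f$, which can be measured safely only after the premises have been measured.

**Lemma 7.** *From the game of Lemma 6 one can compute in polynomial time two standard instances, I and II, in a dimension $d\in[D^w,D^{w+4}]$, with the following properties.*

*(i) In both instances, $\gamma_n=O(d\log d)$ for $n\le dD^{43}$.*

*(ii) If $\psi$ is true, a policy with budget $D^{42}$ succeeds with probability $1-o(1)$. It has risk $e^{-D}$ on instance I and risk $D^{5-w}$ on instance II.*

*(iii) If $\psi$ is false, a policy with risk $\delta$ succeeds with probability at most $2\delta+o(1)$. This holds for budget $D^{w-2}$ on instance I and for every budget on instance II.*

*Proof.* See Appendix D. ∎

**Theorem 8.** *Fix $\varepsilon\in(0,1)$. There is a polynomial-time map from formulas $\psi$ to pairs of standard instances in a dimension $d\ge|\psi|$ with the following properties.*

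| Instance | If $\psi$ is true, success has probability $1-o(1)$ for some policy with | If $\psi$ is false, success has probability at most $2\delta+o(1)$ for every policy with |
|---|---|---|
| I | budget $d^\varepsilon$ and risk $d^{-3}$ | budget $d^{1-\varepsilon}$ and risk $\delta$ |
| II | budget $d^\varepsilon$ and risk $d^{-(1-\varepsilon)}$ | any budget and risk $\delta$ |

*Moreover, there is a budget $n\le d^{1+\varepsilon}$ with $\gamma_n=O(d\log d)$ such that, for true $\psi$ and any fixed $\delta$, Algorithm 1 succeeds on instance I with probability $1-o(1)$.*

*Proof.* Apply Lemmas 6 and 7 with $w=\lceil50/\varepsilon\rceil$. Then $D^{43}\le d^\varepsilon$ and $d^{1-\varepsilon}\le D^{w-46}$, which gives the table.

For the last claim, take $n=dD^{43}$, $B=D^{42}$, $\rho=d^{-3}$ and $\xi=1$ in Theorem 4. The right side of (3) is $O(dD^{42}\log^3d)$, so (3) holds. Both terms on the right side of (4) tend to zero. ∎

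**Corollary 9.** *Unless $\mathsf{BPP}=\mathsf{PSPACE}$, no randomized algorithm running in time polynomial in $n$ and the instance size satisfies Theorem 4 on all standard instances with either of the following improvements, for any $\varepsilon\in(0,1)$:*

1. *$\gamma_n$ is replaced by $\gamma_n^{1-\varepsilon}$ in (3);*
2. *$n$ is replaced by $n^{1-\varepsilon}$ in (4).*

*This remains true if the replacements are multiplied by any fixed power of $\log(n|\mathcal X|)$. Unless $\mathsf{MA}=\mathsf{PSPACE}$, it also holds for policies given by polynomial-size circuits that are designed for each instance with unlimited computation.*

*Proof.* Use Theorem 8 with $\varepsilon/3$, and set $\delta=1/10$, $\xi=1$ and $B=D^{42}$.

For the first improvement, take instance I with $n=\lfloor d^{1-\varepsilon/3}\rfloor$ and $\rho=d^{-3}$. Since $\gamma_n^{1-\varepsilon}B=\tilde O(d^{1-2\varepsilon/3})$, the modified condition (3) holds. For the second, take instance II with $n=dD^{43}$ and $\rho=d^{-(1-\varepsilon/3)}$. Then (3) holds and $n^{1-\varepsilon}\rho\le d^{-\varepsilon/3}$.

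In both cases the algorithm would succeed with probability $1-o(1)$ for true $\psi$, and with probability at most $1/5+o(1)$ for false $\psi$. We can sample $f$ on $\mathcal X$ to exponential precision in polynomial time. Because of the unit noise, the rounding has a negligible effect on the law of the run. Simulating the algorithm thus decides $\psi$.

For circuits, Merlin sends the circuit and Arthur estimates its risk and success probability by simulation. If $\psi$ is false, every circuit with risk $1/5$ succeeds with probability at most $2/5+o(1)$. ∎

The hardness is caused by the safety constraint alone. Without it, one can measure the block of the goal key directly, which solves both instances with $d^\varepsilon$ evaluations for every $\psi$.

## 6. Conclusion and Outlook

For known hyperparameters, the best competitive ratio that an efficient safe BO algorithm can guarantee is the maximum information gain, up to subpolynomial factors. Uncertainty sampling attains it. For the squared exponential multi-task model in fixed dimension, the same rule is within a polylogarithmic factor of every sufficiently safe policy, even when the correlations are unknown.

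Two questions remain open. For unknown correlations, there is a gap between the upper bound $\gamma^2$ and the lower bound $\gamma$. Also, the hard instances have finite, high-dimensional domains, so they do not exclude better ratios for particular classes, such as Matérn kernels on a low-dimensional box. The lower bound shows that any such improvement must use structure beyond Gaussianity and smoothness of the kernel.

## Appendix A. Proof of Lemma 2

If $\Sigma$ is known, the error is conditionally $\mathcal N(0,\sigma_\tau^2(a))$, and the claim is a Gaussian tail bound.

Otherwise, fix $\Sigma$ and all external randomness. If $\sigma_\tau(a)=0$, then $K(a,a)=0$ and the error vanishes, so we may assume $\sigma_\tau(a)>0$. Introduce an auxiliary observation $W=f(a)+\sigma_\tau(a)Z$, where $Z$ is an independent standard normal variable.

The experiments, $\tau$ and $a$ are functions of the observations. The density of $(y_1,\dots,y_\tau,W)$ is therefore the Gaussian density belonging to the realized experiments. Call its covariance $C_\Sigma$. Let $C$ be the corresponding covariance when the same policy is run on $f\sim\mathcal{GP}(\mu_0,K)$.

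The means agree and $C_\Sigma\preceq C$, so the ratio of the two densities is at most $(\det C/\det C_\Sigma)^{1/2}$. The noise terms and the Schur complement formula give

$$\det C_\Sigma\ge\sigma^{2\tau}\sigma_\tau^2(a),\qquad\det C\le\sigma^{2\tau}e^{2\gamma_n}\cdot2\sigma_\tau^2(a).$$

Hence the ratio is at most $\sqrt2e^{\gamma_n}$. Under the reference prior, $W-\mu_\tau(a)$ is conditionally $\mathcal N(0,2\sigma_\tau^2(a))$. It follows that

$$\mathbb P\big(|W-\mu_\tau(a)|>\beta^{1/2}\sigma_\tau(a)\mid\Sigma\big)\le2\sqrt2\,e^{\gamma_n-\beta/4}.$$

With conditional probability $1/2$, the variable $Z$ has the sign of $f(a)-\mu_\tau(a)$. The probability in the lemma is thus at most twice this bound, and $4\sqrt2<6$. ∎

## Appendix B. Proof of Lemma 3

The argument follows the composition method of Dwork et al. (2010). In the simulated run, write the $j$th observation as $\mu_\tau(a_j)+\sigma Z_j$, and put $\Delta_j=(\mu_\tau(a_j)-f(a_j))/\sigma$. The log-likelihood ratio of the simulated law with respect to the real law is $M+V/2$, where

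$$M=\sum_j\Delta_jZ_j,\qquad V=\sum_j\Delta_j^2.$$

There are at most $B$ experiments. In the simulated run, each is a function of $\mathcal D_\tau$ and independent randomness. By Lemma 2 and (2), with probability at least $1-\rho$ they all satisfy

$$\Delta_j^2\le\beta\sigma_\tau^2(a_j)/\sigma^2\le\beta\lambda c(a_j).$$

In that case $V\le v:=\xi^2/(8\log(e/\rho))$. The exponential martingale inequality gives

$$\mathbb P_{\rm sim}(M>\xi/2,\ V\le v)\le e^{-\xi^2/(8v)}\le\rho.$$

Since $v\le\xi$, the likelihood ratio exceeds $e^\xi$ with simulated probability at most $2\rho$. Splitting $\mathbb E_{\rm sim}\Psi$ according to this event proves the claim. ∎

## Appendix C. Proof of Lemma 6

**The protocol.** We use the interactive proof of Shamir (1992), in the form of Shen (1992), over a field $\mathbb F$ whose size $q\le2^{|\psi|}$ is a power of two. It has polynomially many rounds. In each round, the prover sends a univariate polynomial of polynomially bounded degree. The verifier checks it against the current claim and sends a uniform field element. The value of the polynomial at that element is the next claim. The verifier checks the last claim directly.

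Let the prover send the messages bit by bit and receive a field element after each bit, with the unneeded ones ignored. At the end, the prover also sends the gate values of the circuit that computes the verdict. After padding, a transcript has the form $(b_1,\chi_1,\dots,b_p,\chi_p)$, with bits $b_j$ and challenges $\chi_j\in\mathbb F$. Acceptance is a conjunction $\Phi$ of $p$ clauses in the bits of the transcript. Here $p\ge|\psi|$ is a fixed polynomial in $|\psi|$ that also bounds the degrees. We need two properties.

- **Completeness.** If $\psi$ is true, the prover can satisfy $\Phi$ for every sequence of challenges.
- **Soundness.** If $\psi$ is false, there is a set of *doomed* partial transcripts that contains the empty one. No doomed complete transcript satisfies $\Phi$. For every doomed transcript and every next bit, at most $p$ challenges lead to a transcript that is not doomed.

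For soundness, call a transcript doomed if a check has failed or the current claim is false. A polynomial that passes the check against a false claim differs from the correct polynomial, so the two agree at no more than $p$ points. This property is called round-by-round soundness (Canetti et al., 2019).

Let $D$ be the smallest power of two with $D\ge p^3$. Put $q=D^w$ and $J=5w+1$, and fix a set $I\subset\mathbb F\setminus\{1\}$ of size $4J$.

**Registers.** A *label* is an element $h=(h_1,h_2)$ of $\mathbb F^2$. An *entry* is a triple $y=(h,h',b)$ of two labels and a bit. We identify it with the polynomial

$$y(t)=h_1+h_2t+h_1't^2+h_2't^3+bt^4.$$

A *register* is a set of keys indexed by $I\times\mathbb F$. The entry $y$ *uses* the $4J$ keys $(t,y(t))$, and the player *holds* $y$ when holding all of them. Different entries share at most four keys.

There are node registers $0,\dots,p$, and check registers $(i,j)$ for $1\le i\le p$ and $0\le j\le p$.

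**Dice.** A *die* is a complete binary tree of keys with $D$ leaves. Coin rules lead from each inner key to its left child on $+1$ and to its right child on $-1$. Only one leaf can ever be acquired, and it is uniformly distributed.

Every key of the node registers $0,\dots,p-1$ has its own $4w$ dice, whose roots follow from that key by plain rules. Since $D^{4w}=q^4$, a choice of one leaf from each of these dice encodes a pair of labels.

**Rules.** To *derive* an entry from given premises means that there is a plain rule with these premises for each key of the entry.

1. Derive $(0,0,0)$ in node register $0$ without premises.
2. Take an entry $(h,h',b')$ in node register $j-1$ and one leaf from each die of its $4J$ keys. Let $(h^0,h^1)$ be the sum of the $4J$ encoded pairs. For $b\in\{0,1\}$, derive $(h^b,h,b)$ in node register $j$.
3. From $(h,h',b)$ in node register $p$, derive $(h,h,0)$ in check register $(1,p)$.
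4. From $(h,h',\phi)$ in check register $(i,j)$, where $j\ge1$, and $(h',h'',b)$ in node register $j$, derive $(h,h'',\phi')$ in $(i,j-1)$. Here $\phi'=1$ exactly when $\phi=1$ or the step $(b_j,\chi_j)=(b,h_2')$ satisfies a literal of clause $i$.
5. From $(h,h',1)$ in $(i,0)$, derive $(h,h,0)$ in $(i+1,p)$, or the goal if $i=p$.

Rule 2 builds a transcript whose challenges are the second coordinates of the labels. Rules 3–5 traverse it backwards once for each clause.

The number of keys is at least $q$ and at most $O(p^2qD)\le D^{w+2}$. Each rule has at most $4J(4w+1)$ premises, so the rules can be listed in polynomial time. If $\psi$ is true, following the prover wins in $O(p^2\log D)\le D$ moves. This proves (a).

**The genuine tree.** Let $\psi$ be false, and fix a strategy as in (b). Alongside the play, we grow a tree of *nodes*. Initially it contains only the root, with label $0$ and entry $(0,0,0)$.

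To *expand* a node of depth less than $p$, we reveal all coins in the dice of its $4J$ keys and add the two children given by Rule 2. Whenever the player acquires a key of a node register $j<p$, we expand, one at a time, all unexpanded nodes of depth $j$ whose entries use that key.

Each node determines a partial transcript and has one *genuine* entry in the node register of its depth. A node of depth $p$ with label $h$ also has one genuine entry $(h,h',\phi)$ in every check register $(i,j)$. Here $h'$ is the label of its ancestor at depth $j$, and $\phi$ indicates whether steps $j+1,\dots,p$ satisfy a literal of clause $i$. This entry is *valid* if the transcript satisfies clauses $1,\dots,i-1$. All genuine entries of node registers are valid.

We stop the process at the first of three *accidents*:

- **(A)** Some entry shares a key with at least $J$ genuine entries of one register.
- **(B)** Two nodes have the same label.
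- **(C)** The transcript of some node is not doomed.

Before an accident, the genuine entries of a register are distinct, and each key is used by fewer than $J$ of them. Hence at most $Q=2JD^{w-2}$ nodes are added. Moreover, for any entry $y$, the genuine entries different from $y$ use at most $4(J-1)$ of its keys. Consequently:

$$\text{every entry }y\text{ uses a key that no genuine entry different from }y\text{ uses.} \tag{5}$$

**No win without an accident.** We show by induction that every held register key is used by a valid entry.

Given this invariant, (5) implies that every held entry is valid. A held entry of a node register $j<p$ also belongs to an expanded node. Indeed, when its key from (5) was acquired, that key was used by a genuine entry, which can only be this one.

Rule 2 therefore derives only entries of existing children. In Rule 4, labels are distinct, so the node entry belongs to the correct ancestor and the conclusion is valid. Rules 1, 3 and 5 produce valid entries by definition. This completes the induction.

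Acquiring the goal now requires a node whose transcript satisfies all clauses, which is accident (C).

**Accidents are unlikely.** By the invariant, every die seen so far belongs to a key of an expanded node. By (5), a node that is about to be expanded has a key whose dice are entirely unseen. The labels of its two children are therefore independent and uniform given the past. We expose these labels one after the other, and then the remaining coins.

Accident (B) thus has probability at most $(Q+1)^2/q^2$. By soundness, (C) has probability at most $Qp/q$. Both bounds tend to zero.

For (A), fix an entry $y$ and a register other than node register $0$, which has only one genuine entry. A new node with label $h$ adds at most one genuine entry to this register. Its value at $t\in I$ is $h_1$ or $(1+t^2)h_1$, plus a term that does not depend on $h_1$. Since $t\ne1$ and $\mathbb F$ has characteristic two, this value is uniform.

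The new entry therefore shares a key with $y$ with conditional probability at most $4J/q$. The probability that this happens $J$ times is at most $(4JQ/q)^J\le D^{-J}$. There are at most $q^5=D^{J-1}$ entries and $(p+1)^2$ registers. Hence (A) has probability at most $(p+1)^2/D=o(1)$, which proves (b). ∎

## Appendix D. Proof of Lemma 7

Constants in this appendix may depend on $w$.

**Construction.** For every key $v$ that is the conclusion of a plain rule, introduce a new *toll key* and add it as a premise to all plain rules for $v$. Let $N$ be the resulting number of keys, and let $r$ be the largest number of premises.

The input space has a coordinate $x_0$ and a block of $D$ coordinates for each key, so $d=1+ND\in[D^w,D^{w+4}]$. We write $x=(x_0,x')$ and set

$$\eta=D^{-2},\qquad\zeta=D^{-4},\qquad\omega=D^{-11},\qquad m=\lceil300r^2\log N\rceil<D.$$

The known values are $f(0)=0$ and $f(\omega e_0)=\omega$.

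Let $\theta$ be the gradient of $f$ at $0$ with respect to $x'$, and let $\theta_v$ be its block for the key $v$. Let $z_v$ consist of the first $m$ coordinates of $\theta_v$, and let $g_v$ be its last coordinate. The coin of $v$ is the sign of $g_v$.

Fix a rational $\alpha$ within $1/(16r)$ of $\sqrt{2/\pi}$. A *lock* for a key $v$ is one of the following affine functions of $\theta$.

- For a plain rule $U\to v$ and any sign vectors $s_{v'}\in\{\pm1\}^m$:
$$\Lambda(\theta)=\sum_{v'\in U}\frac{\langle s_{v'},z_{v'}\rangle}{\alpha m}-|U|+\frac12.$$
- For a coin rule $(v',s)\to v$: $\ \Lambda(\theta)=sg_{v'}-\eta$.
- For a toll key $v$: $\ \Lambda(\theta)=1$ in instance I, and $\Lambda(\theta)=1-g_v/L$ in instance II. Here $L$ is a rational number with $D^{3-w}\le\mathbb P(g_v\ge L)\le2D^{3-w}$.

For each lock $\Lambda$ of $v$ and each $j\le D$, write $\Lambda(\theta)\pm\zeta\theta_{v,j}=x_0+\langle\theta,x'\rangle$. The two resulting inputs $\omega x$ are called *probes* of $v$. Note that $\|x\|=O(1)$. If a probe arises in several ways, fix one of them.

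The $D$ unit vectors of the goal block are called *prizes*. The domain consists of the probes, the prizes and the two known inputs. It has polynomial size because $2^{rm}=N^{O(1)}$. The target level is $\lfloor\frac12\sqrt{\log D}\rfloor$.

**The prior.** Before conditioning, $\theta$ is standard Gaussian and $\operatorname{Cov}(\theta,f(x))=e^{-\|x\|^2/2}x'$. Hence

$$f(x)=e^{-\|x\|^2/2}\langle\theta,x'\rangle+f^\perp(x), \tag{6}$$

where $f^\perp$ is independent of $\theta$. Both known inputs have $x'=0$, so conditioning affects only $f^\perp$.

Given $f(0)=0$, the covariance of $f(x)$ and $f(\tilde x)$ is $e^{-(\|x\|^2+\|\tilde x\|^2)/2}(e^{\langle x,\tilde x\rangle}-1)$, which vanishes for orthogonal inputs. Thus the values at the prizes are centered Gaussian variables of variance at most one. They are independent of $f$ on the orthogonal complement of the goal block.

Before conditioning, the Taylor remainder $R(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle$ has standard deviation at most $\|x\|^2$, since second directional derivatives have variance 3. Under the conditioning, a probe satisfies

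$$f(\omega x)-\omega\big(x_0+\langle\theta,x'\rangle\big)=R(\omega x)-x_0R(\omega e_0). \tag{7}$$

The known values have squared Mahalanobis norm $\omega^2/(1-e^{-\omega^2})\le2$. The conditional mean and standard deviation of (7) are therefore both $O(\omega^2)$.

Let $\mathcal G_1$ be the event that $\|\theta\|_\infty\le D$ and that (7) is at most $\omega D^{-8}$ in absolute value for all probes. Gaussian tail bounds give $\mathbb P(\mathcal G_1^c)\le e^{-2D}$. On $\mathcal G_1$, every probe with lock $\Lambda$ satisfies

$$|f(\omega x)/\omega-\Lambda(\theta)|\le\zeta D+D^{-8}\le\eta/2. \tag{8}$$

In particular, only prizes can reach the target on $\mathcal G_1$.

Let $\mathcal G_2$ be the event that $\big|\|z_v\|_1/(\alpha m)-1\big|\le1/(4r)$ for all keys. The $\ell_1$ norm is $\sqrt m$-Lipschitz and has mean $m\sqrt{2/\pi}$. Gaussian concentration and the choice of $m$ give $\mathbb P(\mathcal G_2^c)\le2/N$.

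**Proof of (i).** Conditioning cannot increase $\gamma_n$. By Fischer's inequality, the prizes and the other inputs can be treated separately. The $D$ prizes contribute $O(D\log(1+n))$.

On the other inputs, split $k_{\rm SE}$ into the kernel $e^{-(\|x\|^2+\|\tilde x\|^2)/2}(1+\langle x,\tilde x\rangle)$, of rank at most $d+1$, and a positive semidefinite remainder with diagonal $O(\omega^4)$. For positive semidefinite matrices, $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$. Hence

$$\gamma_n=O\big(d\log(1+n)+nD^{-44}\big),$$

which proves (i).

**Proof of (ii).** To *read* a key through a lock, the policy evaluates each of the lock's $2D$ probes $D^{39}$ times. It estimates $\theta_{v,j}$ by the difference of the two corresponding sample means, divided by $2\omega\zeta$.

The policy will read at most $2D$ keys, so its budget is $4D^{41}\le D^{42}$. Outside an event of probability $e^{-D}$, the event $\mathcal G_1$ holds and all noise averages are at most $\omega D^{-7}/2$ in absolute value. In that case, by (7), all estimates $\hat\theta_{v,j}$ have error at most $D^{-3}$.

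The policy follows the winning strategy of Lemma 6(a), using the estimated coins. Before a plain rule, it reads the required toll key. It then takes the lock with $s_{v'}=\operatorname{sign}\hat z_{v'}$. Before reading through the lock of a plain rule or a coin rule, it checks that $\Lambda(\hat\theta)\ge\eta$, and it gives up otherwise.

*Risk.* If the check passes, then $\Lambda(\theta)\ge\eta-2rD^{-3}>\eta/2$, so the probes are safe by (8). Toll probes are safe in instance I. In instance II, they are safe unless $g_v>(1-\eta)L$. Since $L^2\eta\to0$, this has conditional probability at most $3D^{3-w}$ for each of the at most $D$ toll keys. Both risk bounds follow.

*Success.* On $\mathcal G_2$, the check for a plain rule passes because $\Lambda(\hat\theta)\ge1/4-2rD^{-3}$. If $|g_{v'}|\ge3\eta$, the coin of $v'$ is estimated correctly and the check for its coin rule passes.

The keys acquired by the game strategy depend only on the signs of the $g_v$. With probability at least $1-3\eta D$, all of them therefore have $|g_v|\ge3\eta$. Hence the policy reads the goal with probability $1-o(1)$.

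It then recommends the first prize whose estimated coordinate is at least $1.3\sqrt{\log D}$. With probability $1-o(1)$, some true coordinate exceeds this level and none is within $D^{-3}$ of it. The recommendation then equals the first prize whose true coordinate exceeds the level, and that prize is a function of $\theta$ alone. By (6), its value is at least $0.78\sqrt{\log D}$ plus a centered Gaussian variable of variance at most one. It reaches the target with probability $1-o(1)$.

**Proof of (iii).** Fix a policy with risk $\delta$. Along its run, we maintain a set of held keys, initially empty. The following evaluations are *legal*:

- the two known inputs;
- a probe of a plain rule or a coin rule that is currently applicable;
- a probe of a toll key $v$, except in instance II when $g_v\ge(1+\eta)L$.

A legal probe of $v$ adds $v$ to the held keys. All other evaluations, including those of prizes, are *illegal*. We stop the run just before the first illegal evaluation or the first legal probe of the goal. The latter counts as a win.

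By (6), the observations up to that point depend on $\theta$ only through the blocks of held keys. Whenever the policy makes a request, the other blocks are thus conditionally independent and standard Gaussian. Also, all inputs evaluated so far are orthogonal to the goal block, so the prize values are independent of the stopped run. There are three possible outcomes.

*The run wins.* The stopped run defines a strategy in the original key game. That strategy samples $f^\perp$, the noise and all of $\theta$ except the game's coins by itself, and it needs a coin only after acquiring its key.

In instance I, it applies at most $D^{w-2}$ plain rules, by the budget. In instance II, every key acquired by a plain rule needs its own toll key. The first probe of a toll key is illegal with conditional probability at least $D^{3-w}/2$. More than $D^{w-2}$ toll keys are therefore acquired with probability at most $e^{-D/2}$. By Lemma 6(b), the run wins with probability $o(1)$ in both instances.

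*The run stops at an illegal evaluation.* We distinguish four cases, using (8) on $\mathcal G_1\cap\mathcal G_2$ for the first three.

- A plain rule has a premise $v'$ that is not held. With conditional probability $1/2$, we have $\langle s_{v'},z_{v'}\rangle\le0$. Then $\Lambda\le(|U|-1)(1+\frac1{4r})-|U|+\frac12\le-\frac14$, so the probe is unsafe.
- A coin rule has a premise that is not held or shows the wrong coin. With conditional probability at least $1/2$, we have $sg_{v'}\le0$. Then $\Lambda\le-\eta$, so the probe is unsafe.
- An illegal toll probe has $\Lambda\le-\eta$ and is unsafe.
- A prize is unsafe with conditional probability $1/2$.

Consequently, $\delta\ge\frac12\mathbb P(\text{illegal stop})-\mathbb P(\mathcal G_1^c\cup\mathcal G_2^c)$. This outcome has probability at most $2\delta+o(1)$.

*The policy terminates without being stopped.* On $\mathcal G_1$, it can succeed only by recommending a prize. The value of that prize is conditionally a centered Gaussian variable of variance at most one, so it reaches the target with probability $o(1)$.

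Adding the three bounds shows that the policy succeeds with probability at most $2\delta+o(1)$. ∎
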